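# Dynamic Learnability of Stochastic Nonexpansive Systems: A Threshold at Dimension Seven

Claude

*Autonomous unpublished manuscript*

## Abstract

A class of dynamical systems is dynamically learnable if one predictor comes within $\varepsilon$ of the Bayes predictor at every step after a finite burn-in. Hazan, Shalev-Shwartz and Srebro introduced this notion and singled out bounded 1-Lipschitz systems as a natural nonlinear class. We study whether this class is learnable when the hidden state in $\mathbb R^d$ is driven by arbitrary i.i.d. nonexpansive maps and a Lipschitz function of it is observed in Gaussian noise. We give a necessary and sufficient condition in terms of infinite products of the random maps, and decide it through the number of independent rotations that survive in these products.

The results are: (i) for $d\le4$ the whole class is learnable, without mixing, stationarity or observability; (ii) for $d\ge7$ it is not, even if the learner knows the system and lacks only the initial state; (iii) for $d=5,6$ it is learnable against a Bayes predictor whose observation noise is larger by an arbitrarily small amount. Consequently, the excess risk averaged over any interval of noise levels can be made to vanish uniformly if and only if $d\le6$. The case of exactly equal noise in dimensions five and six is left open.

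## 1 Introduction

Next-step prediction from partial observations underlies filtering, forecasting and sequence modelling. It is well understood when the dynamics are linear or forget their past geometrically. Much less is known for marginally stable nonlinear systems, where a perturbation never grows but may never decay.

Hazan, Shalev-Shwartz and Srebro [1] proposed *dynamic learnability* as the counterpart of PAC learnability for this setting. After a burn-in that depends only on the class and the accuracy, the learner must be nearly Bayes optimal at each step and from each initial state. They name two regularity conditions for positive results: bounded trajectories, and transition and observation maps that are 1-Lipschitz in the state. Their learnability theorem concerns symmetric linear systems, and nonlinear systems are left as a research direction. We ask whether the two conditions suffice.

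With Gaussian observation noise there is reason to expect that they do. A nonexpansive system never magnifies the fine digits of its state, so $N$ observations carry only $O(d\log N)$ nats about the initial condition. This controls the error on average over time. A guarantee at every step, however, turns out to depend on the dimension.

Informally, a long product of random nonexpansive maps retains a rotation, which we call its *clock*. A clock with $k$ independent frequencies returns within distance $\delta$ in about $\delta^{-k}$ steps, while Gaussian noise hides a displacement $\delta$ for about $\delta^{-2}$ steps. For $k<2$, every prediction problem therefore has many indistinguishable precedents. For $k=3$ it need not have any. Three frequencies occupy six dimensions, and a seventh is enough to store an unbounded memory.

Our findings are as follows.

- **A criterion for dynamic learnability.** A closed class is learnable exactly when knowledge of the state in the infinitely remote past never improves prediction (Theorem 1).
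- **Learnability in low dimension.** The criterion holds for $d\le4$, and with arbitrarily small slack in the noise level for $d\le6$ (Theorems 2 and 3).
- **Failure from dimension seven.** For one fixed system, every learner has excess risk bounded away from zero at every time, from a suitable initial state (Theorem 4).

The positive results use compactness. They give a finite burn-in, but no explicit bound and no efficient algorithm.

Section 2 reviews earlier work, Section 3 formulates the problem, and Section 4 introduces the tools. Sections 5 and 6 state the main results. The longer proofs are in the appendices.

## 2 Related Work

### 2.1 Prediction in Marginally Stable Systems

For linear systems, Ghai et al. [4] prove regret bounds without a stability margin, and Pai and Zheng [5] obtain logarithmic regret under nonstochastic disturbances. Dogariu, Brahmbhatt and Hazan [2] treat deterministic nonexpansive nonlinear systems. They bound the cumulative loss of spectral filtering in terms of an observer complexity $Q_\star$, an approach developed further in [3]. These bounds are cumulative and involve system-dependent constants. We allow arbitrary process noise and ask for a guarantee that is uniform over time and over the class.

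### 2.2 Memory in Hidden Markov Models

Sharan et al. [6] show that small mutual information between past and future makes short windows sufficient on average. Han, Jiang and Wu [7] use related ideas to obtain prediction rates for stationary hidden Markov models, and [8] studies short contexts for continuous states. Our Lemma 2 is an argument of this type.

Our criterion concerns the exchange of an intersection and a supremum of $\sigma$-fields [9]. Van Handel [10] showed that this exchange can fail in filtering despite nondegenerate noise. The chain of sign products in our counterexample is a classical device [11, Exercise 4.12]. The new point is that it can be realized without any expansion, in fixed dimension, at times too sparse for an average to detect.

We also use Rosenblatt's theory of convolution powers on compact semigroups [12, 13], an argument of Wiener–Wintner type [14], quantile smoothing from certified robustness [15, 16], and exponential weights [17].

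## 3 Formulation of Dynamic Learnability

### 3.1 Prerequisites

Let $B$ be the closed Euclidean unit ball of $\mathbb R^d$. Let $\mathcal N$ be the compact set of nonexpansive (1-Lipschitz) maps $B\to B$, with the uniform metric. A *system* is a pair $S=(\nu,h)$, where $\nu$ is a probability measure on $\mathcal N$ and $h:B\to[-1,1]$ is 1-Lipschitz. It generates

$$X_t=F_t(X_{t-1}),\qquad Y_t=h(X_t)+\sigma V_t,$$

where all $F_t\sim\nu$ and $V_t\sim N(0,1)$ are independent, and $\sigma>0$ is known. This model satisfies conditions A1 and A2 of [1].

The set $\mathfrak S_d$ of all systems is compact, with the weak topology for $\nu$ and the uniform topology for $h$. We write $Y_{a:b}=(Y_a,\dots,Y_b)$, and $Pu(x)=\int u(F(x))\,\nu(dF)$ for the transition operator.

### 3.2 Risk and Learnability

For a measurable predictor $g:\mathbb R^n\to[-1,1]$ and an initial state $X_0=x$, put

$$R_g(S,x)=\mathbb E_x\big(g(Y_{0:n-1})-h(X_n)\big)^2,\qquad \beta_n^\sigma(S,x)=\inf_g R_g(S,x).$$

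Then $R_g-\beta_n^\sigma$ is the excess squared loss in predicting $Y_n$, relative to the Bayes predictor that knows $S$ and $x$. By Jensen's inequality, randomizing $g$ does not help. The Bayes risk $\beta_n^\sigma$ lies in $[0,1]$ and is nondecreasing in $\sigma$.

**Definition 1 (Learnability).** Let $0<\sigma\le\tau$. A class $\mathcal C\subset\mathfrak S_d$ is *$(\sigma,\tau)$-learnable* if there are predictors $g_n$, observing at noise level $\sigma$, such that

$$\limsup_{n\to\infty}\ \sup_{S\in\mathcal C,\ x\in B}\big[R_{g_n}(S,x)-\beta_n^\tau(S,x)\big]\le0 .$$

The case $\tau=\sigma$ is dynamic learnability in the sense of [1].

**Remark 1.** Without observation noise the question is degenerate already for $d=2$. Take $h(x)=x_1$ and $F(x)=\mathrm{Proj}_B\big(x_2+J/(8M),\ \phi(J)/4\big)$, where $J$ is uniform on $\{1,\dots,M\}$ and $\phi$ is an unknown sign function. Each observation reveals $J$, and the next one depends on $\phi(J)$. The burn-in is then at least of order $M$, which is arbitrary.

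## 4 Research Tools

The proofs for this section are in Appendix A.

### 4.1 Continuity and Information

**Lemma 1.** For fixed $n$, the functions $R_g$ and $\beta_n^\sigma$ are continuous on $\mathfrak S_d\times B$ and $(4+2\sqrt n/\sigma)$-Lipschitz in $x$.

For an initial law $\mu$, the value of knowing the initial state is

$$G_n(\mu)=\inf_g\int R_g\,d\mu-\int\beta_n^\sigma\,d\mu\ \ge0 .$$

**Lemma 2.** If $X_0\sim\mu$ and $N\ge1$, then

$$\sum_{n<N}G_n(\mu)\le2(1+\sigma^2)\,I(X_0;Y_{0:N-1}),\qquad I(X_0;Y_{0:N-1})\le d\log(3\sqrt N)+\frac1{2\sigma^2}.$$

### 4.2 Limit Processes

For probability measures $a,b$ on $\mathcal N$, let $ab$ be the law of $F\circ F'$, where $F\sim a$ and $F'\sim b$ are independent. Define $a\mu$ similarly for a law $\mu$ on $B$, and identify maps with point masses. These products are jointly continuous, and $\operatorname{supp}(ab)=\operatorname{supp}(a)\operatorname{supp}(b)$.

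**Definition 2 (Entrance law and limit risks).** An *entrance law* is a sequence $(\mu_t)_{t\le0}$ with $\mu_t=\nu\mu_{t-1}$. It defines a chain $(X_t)_{t\le0}$ with infinite past. Its *uninformed* and *informed* risks, at noise level $\sigma$, are

$$\overline R_\sigma=\lim_n\mathbb E\operatorname{Var}\big(h(X_0)\mid Y_{-n:-1}\big),\qquad
\underline R_\sigma=\lim_n\int\beta_n^\sigma\,d\mu_{-n}.$$

The first sequence decreases to $\mathbb E\operatorname{Var}(h(X_0)\mid Y_{<0})$. The second increases, because its $n$th term equals $\mathbb E\operatorname{Var}(h(X_0)\mid X_{\le-n},Y_{<0})$. In particular $\underline R_\sigma\le\overline R_\sigma$.

We use two classical facts about a compact metrizable semigroup $\Sigma$ with jointly continuous multiplication [13].

- **(F1)** The subsequential limits of the powers of any element form a compact abelian group.
- **(F2)** There is an idempotent $e\in\Sigma$ such that $e\Sigma e$ is a group with identity $e$.

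Let $\Gamma$ be the group of subsequential limits of $\nu^n$, let $\lambda$ be its identity, and put $\gamma=\lambda\nu=\nu\lambda\in\Gamma$. An entrance law is *pure* if $\lambda\delta_x=\mu_t$ for all $t$ and all $x\in\operatorname{supp}\mu_t$.

**Proposition 1 (Decomposition).** Every entrance law satisfies $\lambda\mu_t=\mu_t$. For its chain, put $M_t=\lambda\delta_{X_t}$. Almost surely:

(i) $M_t=\gamma^tM_0$ for all $t\le0$;

(ii) $\sup_t|P^nu(X_{t-n})-\int u\,dM_t|\to0$ as $n\to\infty$, for every continuous $u$;

(iii) $M=(M_t)$ is a pure entrance law, and conditionally on $M$ the process $X$ is the chain with this entrance law.

### 4.3 The Clock and Its Rank

**Definition 3 (Clock and rank).** A *clock* of $\nu$ consists of a retraction $e\in\mathcal N$ onto a convex set $C$ and an isometry $s$ of $C$ onto itself, such that

$$\gamma^p=\lambda\,(s^pe)\,\lambda\qquad\text{for all }p\ge0 .$$

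Its dimension is that of the compact Lie group generated by $s$. The *rank* of the system is the least dimension of a clock.

**Proposition 2.** Every system has a clock, and its rank $k$ is at most $\lfloor d/2\rfloor$. Fix a clock of dimension $k$ and let $D(p)=\max_{x\in C}|s^px-x|$. Then $D$ is subadditive, and the following hold.

(i) For every entrance law and $T\ge0$, there are jointly distributed $\xi_p\sim\mu_{-T+p}$, $0\le p\le T$, with $|\xi_p-\xi_0|\le D(p)$.

(ii) There is $c_s$ such that for all $m\ge1$ and $0<\delta\le1$ there are integers $0<q_1<\dots<q_m\le c_sm\delta^{-k}$ with $D(q_j)\le\delta$.

(iii) If $k=d/2$, there is $N_*$ such that every marginal of every pure entrance law is supported on at most $N_*$ points.

**Example 1.** If strict contractions have positive $\nu$-probability, then $\lambda$ is carried by constant maps and the rank is zero.

**Example 2.** A deterministic orthogonal map is its own clock. The dimension of this clock is the number of rotation angles that are rationally independent modulo $2\pi$.

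## 5 The Necessary and Sufficient Condition for Dynamic Learnability

**Theorem 1.** Let $\mathcal C\subset\mathfrak S_d$ be closed and let $0<\sigma\le\tau$. The following are equivalent.

(a) $\mathcal C$ is $(\sigma,\tau)$-learnable.

(b) $\overline R_\sigma\le\underline R_\tau$ for every entrance law of every system in $\mathcal C$.

(c) $\overline R_\sigma\le\underline R_\tau$ for every pure entrance law of every system in $\mathcal C$.

The proof is in Appendix B. Conditions (b) and (c) concern one known system at a time. Thus, within a closed class, ignorance of $\nu$ and $h$ is never the obstruction to learning.

## 6 The Threshold for Dynamic Learnability

### 6.1 Clocks of Small or Maximal Rank

**Theorem 2.** If the rank is at most $1$, or equals $d/2$, then $\overline R_\sigma=\underline R_\sigma$ for every pure entrance law.

**Theorem 3.** If the rank is at most $2$ and $\tau>\sigma$, then $\overline R_\sigma\le\underline R_\tau$ for every entrance law.

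The proofs are in Appendix C. By Theorem 1, every closed class of systems of rank at most one is dynamically learnable, in any dimension.

### 6.2 Clocks with Three Frequencies

**Theorem 4.** For every $\tau>0$ there are a system $S\in\mathfrak S_7$, an entrance law and $c>0$ such that $\overline R_\sigma\ge\underline R_\tau+c$ for every $\sigma>0$. In particular, for every $n$ and every predictor $g$,

$$\int\big[R_g(S,x)-\beta_n^\tau(S,x)\big]\,\mu_{-n}(dx)\ge c .$$

The construction is in Appendix D.

**Remark 2.** For this same system and any fixed initial law, Lemma 2 shows that the posterior mean has cumulative excess risk $O(\log N)$. The failure is invisible to time averages.

### 6.3 The Overall Threshold

**Theorem 5.** Let $0<\sigma\le\tau$.

(i) If $d\le4$, then $\mathfrak S_d$ is dynamically learnable.

(ii) If $d\le6$ and $\tau>\sigma$, then $\mathfrak S_d$ is $(\sigma,\tau)$-learnable.

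(iii) If $d\ge7$, then $\mathfrak S_d$ is not $(\sigma,\tau)$-learnable.

*Proof.* For $d\le4$, the rank is at most $1$ or equals $d/2$. For $d\le6$, it is at most $2$ or equals $d/2$. Theorems 1–3, together with $\underline R_\sigma\le\underline R_\tau$, give (i) and (ii). For (iii), pad the system of Theorem 4 with zero coordinates. ∎

**Corollary 1.** Fix $0<\sigma_1<\sigma_2$. There are predictors $g_{n,\sigma}$ with

$$\sup_{S\in\mathfrak S_d,\ x\in B}\ \int_{\sigma_1}^{\sigma_2}\big[R_{g_{n,\sigma}}(S,x)-\beta_n^\sigma(S,x)\big]\,d\sigma\ \longrightarrow\ 0$$

if and only if $d\le6$.

*Proof.* Let $d\le6$ and take a grid of mesh $\eta$. Add noise to raise $\sigma$ to the next grid point $\sigma'$, and use a $(\sigma',\sigma'+\eta)$-learner. Its risk is at most $\beta_n^{\sigma+2\eta}+o(1)$, uniformly. Since $\beta_n^\sigma$ is monotone with values in $[0,1]$, the integral is at most $2\eta+o(1)$. Let $\eta\to0$ slowly with $n$. For $d\ge7$, apply Theorem 4 with $\tau=\sigma_2$ and integrate over $\sigma$. ∎

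## 7 Conclusions

Boundedness and the 1-Lipschitz condition do not guarantee dynamic learnability, even with Gaussian observation noise. They do guarantee it up to dimension four, and up to dimension six with arbitrarily small slack in the noise level.

Two questions remain. The first is whether Theorem 3 holds with $\tau=\sigma$, which would remove the slack in dimensions five and six. Our proof uses the slack only in Lemma 4. The second is how the burn-in grows with the accuracy when it is finite.

## Appendix A. Proof Details for Section 4

### A.1 Proof of Lemma 1

Pinsker's inequality gives

$$\mathrm{TV}\big(N(z,\sigma^2I),N(z',\sigma^2I)\big)\le|z-z'|/(2\sigma).\tag{1}$$

Hence, for every $g$, the function $z\mapsto\mathbb E(g(z_{0:n-1}+\sigma V)-z_n)^2$ is $(4+2\sqrt n/\sigma)$-Lipschitz on $[-1,1]^{n+1}$ in the maximum norm. The risk $R_g$ is its expectation at $z=(h(X_t))_{0\le t\le n}$.

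The law of this vector is weakly continuous in $(S,x)$, so the family $\{R_g\}$ is equicontinuous. Two trajectories driven by the same maps never move apart, which gives the Lipschitz bound. Both properties pass to the infimum. ∎

### A.2 Proof of Lemma 2

We have

$$G_n(\mu)=\mathbb E\big(\mathbb E[Y_n\mid X_0,Y_{0:n-1}]-\mathbb E[Y_n\mid Y_{0:n-1}]\big)^2.$$

Given $Y_{0:n-1}$, the variable $Y_n$ is sub-Gaussian with variance proxy $1+\sigma^2$. The Donsker–Varadhan inequality therefore gives $G_n(\mu)\le2(1+\sigma^2)I(X_0;Y_n\mid Y_{0:n-1})$. Summing over $n$ proves the first claim.

Let $Q$ be a nearest point to $X_0$ in an $N^{-1/2}$-net of $B$ with at most $(3\sqrt N)^d$ points. Drive $X_0$ and $Q$ by the same maps. By joint convexity, the relative entropy between their observation laws is at most $1/(2\sigma^2)$. The second claim follows from $I(X_0;Y)\le H(Q)+I(X_0;Y\mid Q)$. ∎

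### A.3 Proof of Proposition 1

Choose $n_j\to\infty$ with $\nu^{n_j}\to\lambda$. Any limit point $\mu'$ of $\mu_{t-n_j}$ satisfies $\mu_t=\lambda\mu'$. Hence $\lambda\mu_t=\mu_t$ for every $t$. Then also $\lambda\mu'=\mu'$, so $\mu_{t-n_j}\to\mu_t$.

For continuous $u$, let $\Pi u(x)=\int u\,d(\lambda\delta_x)$. The operator $\Pi$ is idempotent and commutes with $P$, and $P^{n_j}u\to\Pi u$ uniformly. Since $P$ contracts the supremum norm,

$$\|P^n(u-\Pi u)\|_\infty\to0.\tag{2}$$

Put $v=\Pi u$. The variables $P^nv(X_{t-n})$ form a reverse martingale in $n$. Their second moments are nonincreasing, and along $n_j$ they converge to $\int v^2\,d\mu_t$, the value at $n=0$. The martingale is therefore constant:

$$\Pi u(X_t)=P^n\Pi u(X_{t-n})\quad\text{a.s.}$$

Applied to a countable dense set of functions $u$, this gives $M_t=\nu^nM_{t-n}=\gamma^nM_{t-n}$, which proves (i). Together with (2) it proves (ii).

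By (i), the whole sequence $M$ is a function of any single $X_t$. Conditioning on $M$ therefore preserves the Markov property and the transition law. By (ii), the conditional law of $X_t$ is $M_t$. Finally, $\lambda\delta_x=M_t$ for $M_t$-almost every $x$, and hence on the support by continuity. ∎

### A.4 Proof of Proposition 2

**Step 1: An identity.** Let $\Sigma=\operatorname{supp}\lambda$, a compact semigroup. We show that

$$\lambda a\lambda=\eta\qquad\text{for all }\eta\in\Gamma,\ a\in\operatorname{supp}\eta.\tag{3}$$

This is part of the theory in [12, 13], and the proof is short. For continuous $\varphi$, set $\Psi(a)=\int\varphi\,d(\lambda a\lambda)$ on $\Sigma$. Then $\Psi(a)=\iint\Psi(bac)\,\lambda(db)\lambda(dc)$. If $a$ maximizes $\Psi$, so does every element of $\Sigma a\Sigma$, and likewise for a minimizer $a'$. The element $aaa'a'$ is both. So $\Psi$ is constant and equals its mean $\int\varphi\,d\lambda$. This is (3) for $\eta=\lambda$.

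For general $\eta$, the measure $a\eta^{-1}$ is supported in $\Sigma$. Hence $\lambda a\lambda=\lambda(a\eta^{-1})\lambda\eta=\lambda\eta=\eta$.

**Step 2: Existence of a clock.** Take $e\in\Sigma$ from (F2), and put $H=e\Sigma e$ and $C=e(B)$. The set $C$ is the fixed point set of a nonexpansive map, so it is convex. Each element of $H$ is nonexpansive on $C$ with a nonexpansive inverse, so it is an isometry of $C$.

Choose any $s\in e(\operatorname{supp}\gamma)e$ and $s'\in e(\operatorname{supp}\gamma^{-1})e$. Both $ss'$ and $s's$ belong to $H$, so $s$ is an isometry of $C$ onto itself. Since $s^pe\in\operatorname{supp}\gamma^p$, identity (3) shows that $(e,s)$ is a clock.

Isometries of $C$ are affine and fix its centroid, so we regard them as orthogonal maps. An abelian closed subgroup of $O(\dim C)$ has dimension at most $\lfloor\dim C/2\rfloor$. This bounds the rank. Subadditivity of $D$ is the triangle inequality.

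**Step 3: Claims (i) and (ii).** Take $\xi\sim\mu_{-T}$ and $A\sim\lambda$ independent, and set $\xi_p=A(s^pe\,\xi)$. Its law is

$$\lambda(s^pe)\lambda\mu_{-T}=\gamma^p\mu_{-T}=\mu_{-T+p},$$

and $|\xi_p-\xi_0|\le D(p)$. This proves (i).

The compact group generated by $s$ is covered by $N\le c_s\delta^{-k}$ sets of diameter at most $\delta$ in the uniform metric. Among $s^0,\dots,s^{mN}$, some $m+1$ lie in one set. Subtracting the smallest exponent from the others proves (ii).

**Step 4: Claim (iii).** Suppose $k=d/2$. Then every clock from Step 2 has dimension $d/2$. So $C$ has interior, and the group generated by $s$ contains a maximal torus $\mathbb T$ of $SO(d)$. Since $s$ commutes with $\mathbb T$, it belongs to $\mathbb T$.

We have $s^{-1}=(s's)^{-1}s'\in e(\operatorname{supp}\gamma^{-1})e$, so $sHs^{-1}\subset H$. Thus $\mathbb T$ normalizes the compact group $H$.

Suppose that the identity component $H_0$ is nontrivial. A circle subgroup of $H_0$ is conjugate into $\mathbb T$ within the compact connected group $\mathbb TH_0$. Since $H_0$ is normal in that group, $H\cap\mathbb T$ contains a circle. Multiplying $s$ by a suitable element of this circle makes one of its rotation angles zero. The product still lies in $e(\operatorname{supp}\gamma)e$ and gives a clock of smaller dimension, a contradiction. So $H$ is finite.

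Each $a\in\Sigma e$ satisfies $ea\in H$, and is therefore an affine isometry on $C$. Suppose $ea=ea'$ and $a(C)\cap a'(C)$ has interior. On this intersection $a^{-1}=(ea)^{-1}e=a'^{-1}$, so $a=a'$. Comparing volumes gives

$$|\Sigma e|\le N_*:=|H|\operatorname{vol}(B)/\operatorname{vol}(C).$$

For a pure entrance law, $\mu_t=\lambda\mu_t$ shows that $\operatorname{supp}\mu_t$ is invariant under $e$. It therefore contains a point $x\in C$. Then $\mu_t=\lambda\delta_x$ is supported on $\Sigma ex$. ∎

## Appendix B. Proof of Theorem 1

We first show that an infinite past reveals everything about $(S,M)$ that matters for prediction.

**Lemma 3.** Let $S$ be a random system. Given $S$, let $(X_t)_{t\le0}$ be a chain with some entrance law, and define $M$ as in Proposition 1. Then

$$\mathbb E[h(X_0)\mid Y_{<0}]=\mathbb E[h(X_0)\mid Y_{<0},S,M].$$

*Proof.* By Proposition 1(ii), $M_t=\lim_n\nu^n\delta_{X_{t-n}}$, so $M$ is measurable jointly in $(S,X)$.

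Fix a bounded continuous $\varphi$ on $\mathbb R^{\ell+1}$. Put $\varphi_t=\varphi(Y_{t-\ell:t})$ and $u(x)=\mathbb E_x\varphi(Y_{0:\ell})$. Then

$$a_t:=\mathbb E[\varphi_t\mid S,M]=\int u\,d(\gamma^{t-\ell}M_0).$$

This is a continuous function on the compact abelian group $\Gamma$, evaluated at $\gamma^t$. So $(a_t)$ is a Bohr almost periodic sequence.

Let $\mathcal F_t$ be generated by $(S,X_{\le t},Y_{\le t})$, and fix $n>\ell$. Along each residue class modulo $n$, the variables $\Delta_t=\varphi_t-\mathbb E[\varphi_t\mid\mathcal F_{t-n}]$ are bounded martingale differences. Azuma's inequality, a grid of $N^2$ frequencies and the Borel–Cantelli lemma give

$$\sup_\omega\Big|\frac1N\sum_{t=-N}^{-1}\Delta_te^{i\omega t}\Big|\to0\quad\text{a.s.}$$

By Proposition 1(ii), $\sup_t|\mathbb E[\varphi_t\mid\mathcal F_{t-n}]-a_t|\to0$ as $n\to\infty$. So, almost surely, $(\varphi_t)_{t<0}$ and $(a_t)$ have the same Fourier–Bohr coefficients at all frequencies.

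These coefficients determine an almost periodic sequence. Two copies of $(S,M)$ that are conditionally independent given $Y_{<0}$ therefore give the same $a_0$. Hence $a_0$ is almost surely a function of $Y_{<0}$.

Countably many functions $\varphi$ determine the conditional law $\mathsf Q$ of $Y_{\le0}$ given $(S,M)$. Thus $\mathsf Q$ is a function of $Y_{<0}$. Finally, $\mathbb E[Y_0\mid Y_{<0},S,M]$ is a function of $(\mathsf Q,Y_{<0})$, and $Y_0-h(X_0)$ is independent centered noise. ∎

*Proof of Theorem 1.* For every entrance law, every $n$ and every $g$, the monotonicity in Definition 2 gives

$$\int(R_g-\beta_n^\tau)\,d\mu_{-n}\ge\overline R_\sigma-\underline R_\tau.\tag{4}$$

So (a) implies (b). Clearly (b) implies (c).

Suppose (a) fails. Then there is $\varepsilon>0$ such that, for infinitely many $N$, the value $\inf_g\sup_{S,x}(R_g-\beta_N^\tau)$ exceeds $\varepsilon$. The integrated payoff is convex in $g$, and is continuous and affine on the compact convex set of priors on $\mathcal C\times B$. Under these conditions Fan's theorem [18] allows the infimum and supremum to be exchanged. For each such $N$ there is therefore a prior under which every predictor has average excess risk greater than $\varepsilon$.

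Start this random system at time $-N$, and set $X_t=0$ for $t<-N$. For $n\le N$ we have $\mathbb E\beta_n^\tau(S,X_{-n})\le\mathbb E\beta_N^\tau(S,X_{-N})$. Hence every $g:\mathbb R^n\to[-1,1]$ satisfies

$$\mathbb ER_g(S,X_{-n})\ge\mathbb E\beta_n^\tau(S,X_{-n})+\varepsilon.\tag{5}$$

Pass to a weak limit of $(S,(X_t)_{t\le0})$ along a subsequence of $N$. In the limit $S\in\mathcal C$. Since $Pu(x)$ is continuous in $(S,x)$, the limit process is still, given $S$, a chain with transition law $\nu$. By Lemma 1, it satisfies (5) for all $n$ and $g$.

Take the infimum over $g$ and let $n\to\infty$. Lemma 3 and Proposition 1(iii) give

$$\mathbb E\,\overline R_\sigma(S,M)\ge\mathbb E\,\underline R_\tau(S,M)+\varepsilon .$$

Since $M$ is pure, (c) fails. ∎

## Appendix C. Proofs of Theorems 2 and 3

### C.1 Proof of Theorem 2

Suppose $\alpha=\overline R_\sigma-\underline R_\sigma>0$. Then $G_n(\mu_{-n})\ge\alpha$ for all $n$. Lemma 1 and Proposition 2(i) give

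$$|G_n(\mu_{-T})-G_n(\mu_{-T+q})|\le(8+4\sqrt n/\sigma)\,D(q).\tag{6}$$

**Rank at most one.** Apply Proposition 2(ii) with $\delta=m^{-2}$, and put $T=q_m\le c_sm^3$. By (6),

$$G_{T-q_j}(\mu_{-T})\ge\alpha-O(m^{-1/2}),\qquad j=1,\dots,m.$$

Lemma 2 bounds the sum of these $m$ terms by $O(\log m)$. This is impossible for large $m$.

**Rank $d/2$.** We claim that for every $m$ there is $T$ such that $G_n(\mu_{-T})>\alpha/2$ for at least $m$ values $n\le T$. For $m=1$ take $n=T=0$. Given such a $T$, choose $q\ge1$ with $D(q)$ so small that, by (6), these $m$ inequalities also hold for $\mu_{-T-q}$. The value $n=T+q$ supplies one more.

By Proposition 2(iii), the entropy of $\mu_{-T}$ is at most $\log N_*$. Lemma 2 now gives $m\alpha/2\le2(1+\sigma^2)\log N_*$ for every $m$, a contradiction. ∎

### C.2 Stable Informed Predictors

At rank two the preceding count yields only a logarithmic amount of information, which Lemma 2 permits. To obtain more, we make the informed predictor insensitive to old observations. Fix an entrance law and $\tau>\sigma$.

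**Lemma 4.** For all $\varepsilon,\kappa>0$ there is $n_0$ with the following property. For every $n\ge n_0$ there is a measurable $g_n:B\times\mathbb R^n\to[-1,1]$ that is $\kappa$-Lipschitz, in Euclidean norm, in the first $n-n_0$ observations and satisfies

$$\mathbb E\big(g_n(X_{-n},Y_{-n:-1})-h(X_0)\big)^2\le\underline R_\tau+\varepsilon .$$

*Proof.* Let $\rho^2=\tau^2-\sigma^2$ and $Z_t=Y_t+\rho V_t'$, with fresh standard Gaussians $V_t'$. The variables

$$\pi_n=\mathbb E[h(X_0)\mid X_{-n},Z_{-n:-1}]$$

form a bounded reverse martingale, and each has risk at most $\underline R_\tau$. Given $\eta>0$, choose $n_0$ such that $\mathbb E(\pi_n-\pi_{n_0})^2\le\eta$ for all $n\ge n_0$.

Write $\pi_n=\Psi(X_{-n},Z',Z'')$, where $Z''$ consists of the last $n_0$ observations. Let $\Phi$ be the standard normal distribution function. For fixed $x$ and $z''$, let $q_u(y)$ be the lower $\Phi(u)$-quantile of $\Psi(x,y+\rho V',z'')$.

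By the Neyman–Pearson lemma, a set of measure $\Phi(u+a)$ under $N(\tilde y,\rho^2I)$ has measure at least $\Phi(u)$ under $N(y,\rho^2I)$, where $a=|y-\tilde y|/\rho$. Hence $q_u(y)\le q_{u+a}(\tilde y)$, as in [15, 16]. Put $A=1/(\kappa\rho)$ and

$$\tilde g(y)=\frac1{2A}\int_{-A}^Aq_u(y)\,du .$$

Since $|q_u|\le1$, we get $|\tilde g(y)-\tilde g(\tilde y)|\le a/A=\kappa|y-\tilde y|$.

Condition on $(X,Y,Z'')$, which determines $\pi_{n_0}$, and evaluate $q_u$ at the first $n-n_0$ observations $Y'$. For $|u|\le A$, each of the events $\{\pi_n\le q_u\}$ and $\{\pi_n\ge q_u\}$ has conditional probability at least $\Phi(-A)$. It follows that $\mathbb E(\tilde g-\pi_{n_0})^2\le\eta/\Phi(-A)$.

For small $\eta$, the risk of $\tilde g$ is thus at most $\underline R_\tau+\varepsilon$. Define $g_n$ by averaging $\tilde g$ over the added noise in $Z''$. This preserves the Lipschitz bound and does not increase the risk. ∎

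### C.3 Information Gained at One Scale

Suppose $\alpha=\overline R_\sigma-\underline R_\tau>0$, and set

$$\theta=\frac{\alpha}{16(2+\sigma^2)},\qquad c_0=\frac{\alpha}{32(2+1/\sigma)}.$$

**Lemma 5.** For all integers $m,\Lambda\ge1$ there is $\ell_*$ with the following property. Suppose that

$$\ell_*\le a\le\ell,\qquad a\le n_1<\dots<n_m<a'\le\min(\Lambda\ell,T),$$

and that $D(T-n_j)\le\delta:=c_0/\sqrt\ell$ for all $j$. Then the chain started from $X_0\sim\mu_{-T}$ satisfies

$$\mathcal I:=I(X_0;Y_{a:a'-1}\mid Y_{0:a-1})\ge\theta\alpha m/2 .$$

*Proof.* Take $n_0$ and $g_n$ from Lemma 4, with $\varepsilon=\alpha/8$ and $1/\kappa=\sqrt\Lambda\,(1+2\theta m(2+\sigma))$. Set $\ell_*=m(n_0+1)$.

**Step 1: Coupling.** By Proposition 2(i), couple $X_0$ with states $X_0^j\sim\mu_{-n_j}$ such that $|X_0^j-X_0|\le\delta$. Use the same maps and the same observation noise in all copies. Then $|X_t^j-X_t|\le\delta$ and $|Y_t^j-Y_t|\le\delta$ for all $t$. Time $n_j$ in copy $j$ corresponds to time $0$ of the entrance law.

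**Step 2: Aggregation.** Let $K=(X_0^1,\dots,X_0^m)$. For $k\in B^m$ and an observation sequence $y$, define

$$L_j(k,y)=\big(g_{n_j}(k_j,y_{0:n_j-1})-y_{n_j}\big)^2.$$

Let $w_1$ be the conditional law of $K$ given $Y_{0:a-1}=y_{0:a-1}$, and put

$$w_j(dk)\propto e^{-\theta\sum_{i<j}L_i(k,y)}\,w_1(dk),\qquad \hat g_j(y)=\int g_{n_j}(k_j,y_{0:n_j-1})\,w_j(dk).$$

The predictor $\hat g_j$ depends only on $y_{0:n_j-1}$.

The squared oscillation of $L_j(\cdot,y)$ is at most $16(1+y_{n_j}^2)$. Jensen's inequality, Hoeffding's lemma and the Gibbs variational principle give, for every law $Q$ on $B^m$,

$$\sum_j(\hat g_j-y_{n_j})^2\le\int\sum_jL_j\,dQ+\frac{\mathrm{KL}(Q\|w_1)}\theta+2\theta\sum_j(1+y_{n_j}^2).$$

Take $y=Y$ and let $Q$ be the conditional law of $K$ given $Y_{0:a'-1}$. Since $K$ and $Y$ are independent given $X_0$, the expected relative entropy is at most $\mathcal I$. Taking expectations and cancelling the noise variances yields

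$$\sum_j\mathbb E\big(\hat g_j(Y)-h(X_{n_j})\big)^2\le\sum_j\mathbb E\big(g_{n_j}(X_0^j,Y)-h(X_{n_j})\big)^2+\frac{\mathcal I}\theta+\frac{\alpha m}8.\tag{7}$$

**Step 3: Transfer to copy $j$.** Let $J$ be the set of times in $[0,a)\cup\bigcup_i[n_i-n_0,n_i]$, so that $|J|\le2\ell$. Let $\tilde Y^j$ agree with $Y$ on $J$ and with $Y^j$ elsewhere. We modify the $j$th term on each side of (7) in three stages.

First replace $Y$ by $\tilde Y^j$. This leaves $w_1$ and the outcomes $y_{n_i}$ unchanged. It changes each $g_{n_i}(k_i,\cdot)$ by at most $\zeta=\kappa c_0\sqrt\Lambda$, uniformly in $k$, and hence each $L_i$ by at most $2\zeta(1+|Y_{n_i}|)$. Changing the exponent of a Gibbs measure by at most $b$ changes the mean of a $[-1,1]$-valued function by at most $b$, because the derivative along the linear interpolation is a covariance. Both predictors therefore change in $L^1$ by at most

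$$\zeta\big(1+2\theta m(2+\sigma)\big)=c_0,$$

and their risks change by at most $4c_0$.

Next replace $\tilde Y^j$ by $Y^j$. Given all hidden states, these are Gaussian vectors whose means differ by at most $\delta\sqrt{2\ell}$. By (1), the risks change by at most $4c_0/\sigma$.

Finally replace $h(X_{n_j})$ by $h(X_{n_j}^j)$. This costs at most $4\delta\le4c_0$.

Each term has changed by at most $\alpha/8$ in total. In copy $j$, the risk of $\hat g_j$ is at least $\overline R_\sigma$, and that of $g_{n_j}$ is at most $\underline R_\tau+\alpha/8$. Thus (7) gives

$$m(\overline R_\sigma-\alpha/8)\le m(\underline R_\tau+\alpha/4)+\mathcal I/\theta+\alpha m/8,$$

which is the claim. ∎

### C.4 Proof of Theorem 3

Suppose $\alpha>0$. Fix $m$, set $\Lambda=4+\lceil4c_sm/c_0^2\rceil$, and take $\ell_*$ from Lemma 5. Put $\ell_i=\ell_*\Lambda^{i-1}$ and $\delta_i=c_0/\sqrt{\ell_i}$, so that $\delta_{i+1}\le\delta_i/2$.

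Since the rank is at most two, Proposition 2(ii) provides, for $i=1,\dots,N$, integers

$$0<q_{i,1}<\dots<q_{i,m}=:p_i\le(\Lambda-1)\ell_i,\qquad D(q_{i,j})\le\delta_i/2 .$$

Let $a_1=\ell_*$, $a_{i+1}=a_i+p_i$ and $T=a_{N+1}$. By induction, $a_i\le\ell_i$. The $m$ times $n=a_{i+1}-q_{i,j}$ lie in $[a_i,a_{i+1})$ and satisfy

$$D(T-n)\le D(q_{i,j})+\sum_{i'>i}D(p_{i'})\le\delta_i .$$

Lemma 5 therefore applies to each of these $N$ consecutive blocks, for the same chain started from $\mu_{-T}$. The chain rule and Lemma 2 give

$$N\theta\alpha m/2\le d\log\big(3\sqrt{\ell_*\Lambda^N}\big)+\frac1{2\sigma^2}.$$

Letting $N\to\infty$ yields $\theta\alpha m\le d\log\Lambda$. Since $\Lambda=O(m)$, this fails for large $m$. ∎

## Appendix D. Proof of Theorem 4

### D.1 The System

**Scales.** Let $r>0$ be sufficiently small in terms of $\tau$. For $i\ge0$ set

$$r_i=r^{(1.1)^i},\qquad\epsilon_i=r_i^{1.01},\qquad T_i=r_i^{-2.35},\qquad H_i=r_i^{-2.4}.$$

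Let $\ell_0=1$ and $W_0=\{0\}$. For $i\ge1$, let $\ell_i=\lceil r_i^{-2.1}\rceil$ and $W_i=\{-\ell_i,\dots,-1\}$. For each fixed $a>0$, as $r\to0$ we have $\sum_ir_i^a\to0$, and $\sum_{j>i}r_j^a=o(r_i^a)$ uniformly in $i$.

**The clock.** Write $\|\cdot\|$ for the distance to the nearest integer. For uniform $\omega\in[0,1]^3$, the event $\max_j\|p\omega_j\|<0.1p^{-0.4}$ has probability at most $0.008p^{-1.2}$. These probabilities sum to less than one, so some $\omega$ avoids the event for every $p\ge1$.

Put $u_t=\frac14(e^{2\pi\mathrm i t\omega_j})_{j\le3}\in\mathbb C^3=\mathbb R^6$. Then $u_t=Uu_{t-1}$ for a rotation $U$, and

$$|u_t-u_{t'}|\ge0.1|t-t'|^{-0.4}>2r_i\qquad\text{whenever }0<|t-t'|\le H_i .$$

Define $\chi_i(u)=\big(1-\operatorname{dist}(u,\{u_t:t\in W_i\})/r_i\big)_+$. The separation has two consequences.

- **(P1)** For $t\in[-H_i,0]$, $\chi_i(u_t)$ equals $1$ if $t\in W_i$ and $0$ otherwise.
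- **(P2)** Any time interval of length $H_i$ contains at most $\ell_i$ times with $\chi_i(u_t)\ne0$.

**The register.** Encode $a\in\{\pm1\}^{\{0,1,\dots\}}$ by the real number

$$z=a_0\big(r_0+a_1(r_1+a_2(r_2+\cdots))\big).$$

Put $z_0=z$ and $z_{i+1}=|z_i|-r_i$. Each $z_i$ is a 1-Lipschitz function of $z\in\mathbb R$. On codes, $z_i=a_i(r_i+z_{i+1})$ and $|z_{i+1}|\le r_i/2$, so $a_i=\operatorname{sign}z_i$. Two codes that first differ at index $i$ are at distance at least $r_i$.

For signs $v_0,\dots,v_{N-1}$, consider the map

$$z\mapsto v_0\big(r_0+v_1(r_1+\cdots+v_{N-1}(r_{N-1}+z_N))\big),$$

taken to be the identity if $N=0$. It is 1-Lipschitz on $\mathbb R$. On codes it overwrites the first $N$ signs and preserves the others.

**The dynamics.** At each step draw $N$ with $\Pr(N>i)=1/T_i$, and independent uniform signs $v_j$. Apply $U$ to $u$ and the above map to $z$, then project onto $B$. This defines a law $\nu$ on nonexpansive maps in dimension seven. The projection is inactive when $u=u_t$ and $z$ is a code.

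Run the system from time $-\infty$ with the clock at $u_t$. Every sign has been overwritten infinitely often, so the signs $a_i(t)$ are well defined. The marginals of this chain form our entrance law.

**The observation.** Put $c_0=a_0$ and $c_i=a_{i-1}a_i$ for $i\ge1$. When $z$ is a code, define

$$h(u,z)=\sum_{i\ge0}\epsilon_i\,\chi_i(u)\,c_i(z).$$

The $i$th term has Lipschitz constant at most $3\epsilon_i/r_i=3r_i^{0.01}$. So $h$ is 1-Lipschitz and $|h|\le1$. Extend it to $B$ by McShane's formula and truncate to $[-1,1]$. By (P1),

$$h(X_0)=\epsilon_0a_0(0).$$

### D.2 The Uninformed Risk

Let $b_i$ be the last time $t\le0$ at which sign $i$ is overwritten. Then $b_0\ge b_1\ge\cdots$. Let $E$ be the event that $-H_i\le b_i\le-\ell_{i+1}$ for all $i$. Markov's inequality and a union bound give

$$\Pr(E^c)\le\sum_i\Big(\frac{T_i}{H_i}+\frac{\ell_{i+1}}{T_i}\Big)\le\sum_i\big(r_i^{0.05}+2r_i^{0.04}\big)\le\frac1{32}.$$

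For every $i$, flip the value written to sign $i$ at time $b_i$. This transformation preserves the law of the process and the event $E$, and it negates $h(X_0)$.

On $E$, it leaves every past observation unchanged. For $i\ge1$, the product $c_i(t)$ changes only when $t\in[b_i,b_{i-1})\subset[-H_i,-\ell_i)$. Before time $0$, the sign $c_0(t)$ changes only within $[-H_0,-1]$. In both cases the corresponding $\chi_i(u_t)$ vanishes, by (P1).

Thus every predictor $g(Y_{<0})$ has the same risk on $E$ against $h(X_0)$ as against $-h(X_0)$. Averaging the two gives

$$\overline R_\sigma\ge\epsilon_0^2\Pr(E)\ge\tfrac34\epsilon_0^2\qquad\text{for every }\sigma>0.$$

### D.3 The Informed Risk

Now let the noise level be $\tau$. For $i\ge1$, estimate $c_i(0)$ by

$$\hat c_i=\operatorname{sign}\sum_{t\in W_i}Y_t .$$

On $E$, level $i$ contributes $\epsilon_i\ell_ic_i(0)$ to this sum. The levels $j>i$ contribute at most $\epsilon_i\ell_i/2$ in absolute value. Let $\Xi_i$ be the contribution of the noise and of the levels $j<i$.

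The variables $c_j(t)$ and $c_j(t')$ are conditionally uncorrelated whenever sign $j$ is overwritten between the two times. Hence

$$|\mathbb E\,c_j(t)c_j(t')|\le e^{-|t-t'|/T_j}\le e^{-|t-t'|/H_j}.$$

By (P2), $\sum_{t'}\chi_j(u_{t'})e^{-|t-t'|/H_j}\le4\ell_j$. So level $j$ contributes a variable of $L^2$ norm at most $2\epsilon_j\sqrt{\ell_i\ell_j}$. With $s_j=\epsilon_j\sqrt{\ell_j}$, we obtain

$$\|\Xi_i\|_{L^2}\le\sqrt{\ell_i}\,\Big(\tau+2\sum_{j<i}s_j\Big).$$

We have $s_i\ge r_i^{-0.04}$ and $\sum_{j<i}s_j=O(r_{i-1}^{-0.04})$. By Chebyshev's inequality,

$$\sum_{i\ge1}\Pr\big(|\Xi_i|\ge\epsilon_i\ell_i/2\big)=O\Big((1+\tau)^2\sum_{i\ge1}r_{i-1}^{0.008}\Big)\le\frac1{32}$$

for small $r$. With probability at least $15/16$, the event $E$ holds and all the estimates $\hat c_i$ are correct.

Fix $J\ge1$. A predictor that knows $X_{-\ell_J}$ knows $a_J(-\ell_J)$, which equals $a_J(0)$ on $E$. Let it output

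$$\epsilon_0\,a_J(-\ell_J)\prod_{i=1}^J\hat c_i .$$

The product telescopes, so this equals $h(X_0)$ with probability at least $15/16$. Its risk is at most $\epsilon_0^2/4$. Since $J$ is arbitrary, $\underline R_\tau\le\epsilon_0^2/4$.

The first assertion of Theorem 4 follows with $c=\epsilon_0^2/2$, and the second follows from (4). ∎
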